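# A Short Proof of the Equal-Rank Reduction for Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferry, Monod and Yano (2026) showed that the real log canonical threshold of linearized low-rank adaptation is governed by the factorizations $BA$ with $\operatorname{rank}A=\operatorname{rank}B=\operatorname{rank}BA$. We give a simpler proof of this global theorem, including multiplicities and boundary effects. The original proof first degenerates a factorization to some equal-rank point and then classifies all such points up to symmetry. We reach any prescribed equal-rank point directly, using two explicit line segments of matrices, so the classification is not needed. One chain of inequalities between Laplace integrals then gives the theorem. We also prove the companion local formula, using a Gaussian integral and a dimension count.

**Keywords:** Low-rank adaptation; real log canonical threshold; orbit closure; Laplace integral.

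## 1 Introduction

Low-rank adaptation (LoRA, Hu et al., 2021) fine-tunes a frozen weight matrix by adding a product
$$
BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times d}.
$$
The resulting statistical model is singular, so its Bayesian complexity is measured by the real log canonical threshold (RLCT, Watanabe, 2009).

Ferry, Monod and Yano (2026), cited below as FMY, prove two theorems about this threshold for a linearized network. Their local theorem (Theorem 4.2.1) splits the RLCT at a point into a regular part and a residual part. Their global theorem (Theorem 5.2.1) reduces the RLCT of the model to local thresholds at *equal-rank points*, where $A$, $B$ and $BA$ have the same rank.

**Contributions.** We prove both theorems in full, without assuming any result of FMY. The main simplification concerns the global theorem. FMY prepare it in four steps:

1. They split $\mathbb R^r$ into four summands and build a one-parameter degeneration (their Lemma 5.1.1).
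2. They compare thresholds along this degeneration (Corollary 5.1.2).
3. They use a block normal form to show that the equal-rank points over a product form one orbit (Lemma 5.1.3).
4. They transport the threshold along that orbit (Corollary 5.1.4).

We replace these steps by one lemma, whose proof consists of two explicit limits, and one linear change of variables. No direct-sum decomposition or classification of equal-rank points is used.

For the local theorem the ingredients are standard. A Gaussian integral replaces the threshold calculus for ideals, and reading off the image of a differential replaces the block computation of its kernel.

**Structure of the Paper.** Section 2 states the analytic background and Section 3 defines the model. Sections 4 and 5 prove the local and global theorems, independently of each other. Section 6 discusses the scope of the argument.

**Related Work.** Two lines of earlier work are relevant.

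**Orbits of Matrix Factorizations.** The *statement* of our Lemma 5.1.1 is known. Over $\mathbb C$ it belongs to the classical invariant theory of pairs of linear maps (see Kraft, 1984). Li et al. (2026, Fact D.31) record it for LoRA. Furman et al. (2026, Appendix F) derive it over $\mathbb R$ from a degeneration statement and a single-orbit statement, the same two ingredients that FMY use. Josz and Ouyang (2026, Section 4.3) and Pepin Lehalleur and Rimányi (2024) describe the fibers of matrix multiplication through standard forms and quiver representations, respectively. Perturbing a singular matrix toward an invertible one is a familiar device, but we know of no earlier proof of the lemma by the two segments below. The idea of applying gauge degenerations to the RLCT of LoRA is due to FMY.

**RLCT of Low-Rank Models.** Aoyagi and Watanabe (2005) computed the RLCT of reduced-rank regression. Treisman (2026) computes its local threshold at every true parameter and deduces that equal-rank points minimize it. These results assume a nondegenerate covariance, which the theorems here do not.

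## 2 Preliminaries on Singular Learning Theory

This section recalls how a threshold is read from a Laplace integral, and defines the residual that appears in the local theorem.

### 2.1 Thresholds and Laplace Integrals

Let $f\ge0$, $f\not\equiv0$, be real-analytic near a compact semianalytic set $U\subset\mathbb R^N$ containing a zero of $f$. As in FMY, the prior $\psi$ is the product of an analytic function and a positive smooth function, and it is positive near the zeros of $f$.

The pair $\operatorname{rlct}_U(f)=(\lambda,\theta)$ consists of the smallest pole of the continuation of $\int_U f^{-z}|\psi|\,dw$ and its order. If there is no pole, then $\lambda=\infty$. We write $(\lambda,\theta)<(\lambda',\theta')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $\theta>\theta'$. For a vector-valued map $F$, we put $\operatorname{rlct}(F)=\operatorname{rlct}(\|F\|^2)$.

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. The only result we import is the following standard description of the RLCT of an arbitrary analytic function.

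**Proposition 2.1.1** (Lin, 2017, Lemma 2.4, Proposition 2.5 and Theorem 2.10).

1. *If $\operatorname{rlct}_U(f)=(\lambda,\theta)$, then $\int_Ue^{-nf}|\psi|\,dw\asymp n^{-\lambda}(\log n)^{\theta-1}$ as $n\to\infty$. If $\lambda=\infty$, the integral decays faster than every power of $n$.*
2. *All sufficiently small closed balls centered at a zero $w$ of $f$ give the same finite pair, the local threshold $\operatorname{rlct}_w(f)$.*

Near the zeros of $f$ we have $\psi\asymp1$, and the rest of $U$ contributes an exponentially small amount. We may therefore drop the prior:
$$
Z_U(n):=\int_Ue^{-nf}\,dw\asymp n^{-\lambda}(\log n)^{\theta-1}. \tag{1}
$$
Thus **a larger integral means a smaller threshold**, multiplicity included.

We call the balls in part 2 *small*. A compact neighborhood of $w$ inside a small ball also computes $\operatorname{rlct}_w(f)$ through (1), since it contains another small ball. Replacing $n$ by $cn$ does not change the order in (1), so comparable functions have the same thresholds. The zero function is assigned the local threshold $(0,1)$, in agreement with (1).

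### 2.2 Residuals

Let $F\colon(\mathbb R^N,w)\to(\mathbb R^D,0)$ be an analytic germ and let $s=\operatorname{rank}dF_w$.

**Definition 2.2.1.** A *residual* of $F$ at $w$ is an analytic germ $\chi\colon(\mathbb R^{N-s},0)\to(\mathbb R^{D-s},0)$ with $d\chi_0=0$ such that
$$
T(x,y)\,F=(x,\chi(y))
$$
for some analytic coordinates $(x,y)\in\mathbb R^s\times\mathbb R^{N-s}$ centered at $w$ and some invertible analytic matrix $T$.

These are exactly the germs allowed in the local theorem of FMY. For completeness, we recall the usual construction, which they also use. Take for $x$ any $s$ components of $F$ with independent differentials, and complete them to coordinates by the inverse function theorem. After reordering components, $F=(x,h(x,y))$, and $\partial_yh(0)=0$ because the rank is $s$. Put $\chi(y)=h(0,y)$. Then $h-\chi=Qx$ with $Q=\int_0^1(\partial_xh)(tx,y)\,dt$, so a block row operation turns $F$ into $(x,\chi(y))$.

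## 3 The Linearized LoRA Model

We now fix the model, identifying $m\times d$ matrices with vectors in $\mathbb R^{md}$. Let $(A_0,B_0)$ be a true parameter and let $C$ be a nonzero positive semidefinite operator on $\mathbb R^{m\times d}$. In FMY, $C$ is the forward–backward covariance, and the Kullback–Leibler divergence is
$$
K(A,B)=\tfrac12\bigl\langle BA-B_0A_0,\;C(BA-B_0A_0)\bigr\rangle .
$$
Let $\Pi_+$ be the orthogonal projection onto $\operatorname{im}C$, and put
$$
F(A,B)=\Pi_+(BA-B_0A_0),\qquad W_\Pi=F^{-1}(0).
$$
Diagonalizing $C$ gives $K\asymp\|F\|^2$. Hence $K$ and $F$ have the same zeros and the same thresholds.

The *gauge action* of $g\in\mathrm{GL}_r(\mathbb R)$ is
$$
g\cdot(A,B)=(gA,\,Bg^{-1}).
$$
Each $g$ acts as an invertible linear map that preserves $BA$, and therefore $K$.

Write $\operatorname{col}$ and $\operatorname{row}$ for column and row spaces. If $Y=B'A'$, then $\operatorname{col}Y\subseteq\operatorname{col}B'$ and $\operatorname{row}Y\subseteq\operatorname{row}A'$. So $(A',B')$ is an equal-rank point exactly when
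$$
\operatorname{col}B'=\operatorname{col}Y\qquad\text{and}\qquad\operatorname{row}A'=\operatorname{row}Y. \tag{2}
$$
Every $Y$ of rank at most $r$ has such a factorization, obtained by padding a rank factorization with zeros.

## 4 Local Geometry

In this section we count the first-order directions of the product map and then integrate out those that $F$ detects.

### 4.1 The Image of the Differential

The differential of the product map at $X'=(A',B')$ is $M(\delta_A,\delta_B)=B'\delta_A+\delta_BA'$. The first term ranges over all matrices with columns in $\operatorname{col}B'$, and the second over all matrices with rows in $\operatorname{row}A'$. Thus, as in Trager et al. (2020, Section 3.1),
$$
\operatorname{im}M=(\operatorname{col}B'\otimes\mathbb R^d)+(\mathbb R^m\otimes\operatorname{row}A'). \tag{3}
$$
Put $\kappa(X')=\dim(\operatorname{im}M\cap\ker\Pi_+)$.

### 4.2 The Local Threshold

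**Theorem 4.2.1** (FMY, Theorem 4.2.1). *Let $X'\in W_\Pi$ and $s=\operatorname{rank}dF_{X'}$. Let $\chi$ be any residual of $F$ at $X'$, and write $(\lambda_\chi,\theta_\chi)=\operatorname{rlct}_0(\chi)$, which is $(0,1)$ if $\chi\equiv0$.*

1. *We have $\operatorname{rlct}_{X'}(F)=\bigl(\tfrac s2+\lambda_\chi,\ \theta_\chi\bigr)$.*
2. *If $X'$ is an equal-rank point of rank $\rho'$, then $s=\rho'(m+d-\rho')-\kappa(X')$.*

*Proof.* In the coordinates of Definition 2.2.1, the matrices $T$ and $T^{-1}$ are locally bounded, so $\|F\|^2\asymp\|x\|^2+\|\chi(y)\|^2$. The Jacobian of the coordinate change is locally bounded above and away from zero. For small $\varepsilon>0$, the local Laplace integral therefore has the order of
$$
\int_{\|x\|\le\varepsilon}e^{-n\|x\|^2}dx\int_{\|y\|\le\varepsilon}e^{-n\|\chi(y)\|^2}dy\;\asymp\;n^{-s/2}\cdot n^{-\lambda_\chi}(\log n)^{\theta_\chi-1}.
$$
By (1), this proves part 1.

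At an equal-rank point, the summands in (3) have dimensions $\rho'd$ and $m\rho'$. Their intersection is $\operatorname{col}B'\otimes\operatorname{row}A'$, of dimension $\rho'^2$. So $\operatorname{rank}M=\rho'(m+d-\rho')$. Since $dF_{X'}=\Pi_+M$, we get $s=\operatorname{rank}M-\kappa(X')$. ∎

## 5 Global Geometry

We first show that the gauge action moves any factorization arbitrarily close to any equal-rank point with the same product. We then compare integrals.

### 5.1 Reaching a Prescribed Equal-Rank Point

The idea is to move one factor at a time. We interpolate between an invertible matrix and a possibly singular one that satisfy the same linear equation. That equation keeps the other factor fixed.

**Lemma 5.1.1.** *Let $(A',B')$ be an equal-rank point and let $BA=B'A'$. Then $(A',B')$ lies in the closure of the gauge orbit of $(A,B)$.*

*Proof.* Write $Y=BA$. Let $A^+$ be the pseudoinverse of $A$, so that $AA^+A=A$, and put $B^\circ=YA^+$.

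Since $B^\circ A=Y$, (2) gives $\operatorname{col}B^\circ=\operatorname{col}Y=\operatorname{col}B'$. Matrices of the same size with the same column space differ by invertible column operations, so $B^\circ=B'g$ for some $g\in\mathrm{GL}_r(\mathbb R)$. Also $\operatorname{row}A'=\operatorname{row}Y\subseteq\operatorname{row}A$, so $A'A^+A=A'$.

Consider the two segments
$$
p_t=tI_r+(1-t)AA^+,\qquad q_t=tg+(1-t)A'A^+ .
$$
Their determinants are polynomials in $t$ that do not vanish at $t=1$, so both matrices are invertible for all small $t>0$. They satisfy $p_tA=A$ and $B'q_t=B^\circ$. Hence, as $t\downarrow0$,
$$
\begin{aligned}
p_t^{-1}\cdot(A,B)&=(A,\,Bp_t)\;\longrightarrow\;(A,B^\circ),\\
q_t\cdot(A,B^\circ)&=(q_tA,\,B')\;\longrightarrow\;(A',B').
\end{aligned}
$$
The closure of the orbit of $(A,B)$ is closed and gauge invariant. It contains $(A,B^\circ)$ by the first limit, and hence $(A',B')$ by the second. ∎

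### 5.2 The Global Threshold

Let $\Omega$ be a compact parameter domain. As in FMY, it is semianalytic so that its RLCT is defined. The integral inequalities below use only its compactness.

**Theorem 5.2.1** (FMY, Theorem 5.2.1). *Suppose that $W_\Pi\cap\Omega\neq\emptyset$.*

- *(a) Every equal-rank point $X'\in W_\Pi$ interior to $\Omega$ satisfies $\operatorname{rlct}_\Omega(K)\le\operatorname{rlct}_{X'}(F)$.*
- *(b) There is a point $X=(A,B)\in W_\Pi\cap\Omega$ such that every equal-rank point $X'$ with product $BA$ satisfies $\operatorname{rlct}_{X'}(F)\le\operatorname{rlct}_\Omega(K)$.*
- *(c) If some $X'$ in (b) is interior to $\Omega$, then $\operatorname{rlct}_\Omega(K)=\operatorname{rlct}_{X'}(F)$, and this is the least of the local thresholds in (a).*

*Proof.* We apply (1) with $f=K$.

(a) The domain contains a small ball $U'$ centered at $X'$, so $Z_\Omega\ge Z_{U'}$.

(b) Cover the compact set $W_\Pi\cap\Omega$ by the interiors of finitely many small balls centered in it. The balls may extend outside $\Omega$. Let $X$ be a center whose local threshold is least. On the uncovered part of $\Omega$, the function $K$ is bounded away from zero, so that part contributes an exponentially small amount. Summing over the cover gives $Z_\Omega\lesssim Z_U$ for every small ball $U$ centered at $X$.

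Let $X'$ be any equal-rank point with the same product as $X$. Then $X'\in W_\Pi$, and we take a small ball $U'$ centered at $X'$. By Lemma 5.1.1, some $g\in\mathrm{GL}_r(\mathbb R)$ sends $X$ into the interior of $U'$. Shrink $U$ until $g\cdot U\subseteq U'$. Since $g$ acts as a fixed invertible linear map preserving $K$,
$$
Z_\Omega\;\lesssim\;Z_U\;\asymp\;Z_{g\cdot U}\;\le\;Z_{U'} .
$$
By (1), this is the inequality in (b).

(c) For such an $X'$, parts (a) and (b) give equality. Minimality then follows from (a). ∎

FMY (Example 5.2.2) show that another rank stratum can dominate the true one through its multiplicity. In the following smaller example, where the true update lies in $\ker C$, the exponent itself drops.

**Example 5.2.2.** Let $m=r=1$, $d=3$, $C=\operatorname{diag}(0,1,1)$, $B_0=1$ and $A_0=(1,0,0)$. With $B=b$ and $A=(a_1,a_2,a_3)$, we have
$$
K=\tfrac12\,b^2(a_2^2+a_3^2).
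$$
At an equal-rank zero of rank one, such as $(A_0,B_0)$, we have $b\neq0$, so the threshold is $(1,1)$.

The only other equal-rank zero is the origin. There $K\lesssim b^2$, which gives $Z_U\gtrsim n^{-1/2}$. Integrating over $b\in\mathbb R$ gives $Z_U\lesssim n^{-1/2}$, because $(a_2^2+a_3^2)^{-1/2}$ is locally integrable. So the threshold at the origin is $(\tfrac12,1)$. By Theorem 5.2.1, this is the global threshold whenever the origin is interior to $\Omega$.

## 6 Discussion

The global proof is short because the target $X'$ is chosen before the degeneration is built, and enters the formula for $q_t$. There is then no need to compare an uncontrolled limit point with the other equal-rank points. Boundary points of $\Omega$ need no separate argument either, since enlarging a region can only increase its Laplace integral.

The proof of Theorem 5.2.1 uses only that $K$ is a nonnegative analytic function of $BA$. With $\operatorname{rlct}_{X'}(K)$ in place of $\operatorname{rlct}_{X'}(F)$, it therefore applies without linearization whenever the divergence is analytic. It also applies to several adapters at once, by using Lemma 5.1.1 for each pair of factors. Evaluating the residual threshold $(\lambda_\chi,\theta_\chi)$ for a general degenerate covariance is a separate problem, which we leave open, as do FMY.
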